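# HOW FAR THE CONNECTEDNESS LEVELS OF A MINIMAX THEOREM CAN BE SEPARATED

Claude

*Autonomous unpublished manuscript*

*For continuous functions on products of compact spaces, we determine all pairs of sets of levels at which the two abstract connectedness properties, required of arbitrary intersections, can hold inside a minimax gap. Every such pair is realized by a Lipschitz function on a square. In the same setting we find exactly the border sets over which a flexible staircase condition, uniform in the other variable, can be combined with the connectedness and staircase conditions of Oettli and Schläger. Further examples concern uniformity and compactness, and answer a question of theirs on mean functions.*

The unifying minimax theorem of Oettli and Schläger [5] combines a condition A on the sets $\{y\mid f(x,y)\le\alpha\}$ with a condition B on the sets $\{x\mid f(x,y)\ge\beta\}$. Its distinctive feature is that $\alpha$ and $\beta$ may run through unrelated sets of levels, whereas in the abstract theorems of Kindler [1] both conditions refer to the same level sets. This freedom has a price. Abstract connectedness in the sense of König [3] and Kindler is not among the admissible hypotheses. Moreover, as explained in [5], Section 7, several combinations escape the proof if the levels of a staircase are arranged as in Simons' flexible theorem [7]. It is not decided there whether these restrictions belong to the proof or to the theorem.

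We show that they belong to the theorem, and for continuous functions on compact spaces we locate them exactly. The answer depends on the fine structure of the sets of levels. For example, the two abstract properties at all rational levels do not force the minimax equality. One property at the rational levels and the other at the irrational levels do force it, and so do both at any uncountable set of levels in the supposed gap.

## 1. Preliminaries.

Let $X,Y$ be nonempty topological spaces, $f:X\times Y\to\mathbb R$, and
$$v_*:=\sup_X\inf_Y f,\qquad v^*:=\inf_Y\sup_X f .$$
For $S\subseteq X$ and $T\subseteq Y$ we put
$$F_\lambda(S):=\{y\mid f(x,y)\le\lambda\ \ \forall x\in S\},\qquad G_\lambda(T):=\{x\mid f(x,y)\ge\lambda\ \ \forall y\in T\}.$$
A list of arguments stands for their union. The *dual* of $f$ is the function $(y,x)\mapsto 1-f(x,y)$ on $Y\times X$. Passing to it interchanges $F_\lambda$ and $G_{1-\lambda}$.

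We call $f$ a *compact game* if $X,Y$ are compact and $f$ is continuous. Then $Y$ is totally bounded for the pseudometric $\sup_x|f(x,y)-f(x,y')|$, and likewise $X$. All $\varepsilon$-nets refer to these pseudometrics.

As in [3], [1], a set $U$ is *connected for* $V,W$ if it is impossible that $U$ meets both $V$ and $W$, $U\cap V\cap W=\emptyset$, and $U\subseteq V\cup W$. We call $\alpha$ an *A-level* if $F_\alpha(S)$ is connected for $F_\alpha(S_1),F_\alpha(S_2)$ whenever $S\subseteq X$ is arbitrary and $S_1,S_2\subseteq X$ are finite and nonempty. *B-levels* are defined in the same way from the sets $G_\beta$.

For $\kappa\le\lambda\le\mu<\nu$ and $X_0\subseteq X$, let $\mathrm{SA}(\kappa,\lambda,\mu,\nu;X_0)$ denote the staircase condition (13) of [5]. It requires, for all $\sigma,\tau>\nu$ in $f(X\times Y)$, extended real numbers
$$\sigma_0\ge\sigma,\ \sigma_1,\dots,\sigma_m=\nu,\qquad \tau_0\ge\tau,\ \tau_1,\dots,\tau_n=\nu,\qquad \kappa=\lambda_0\le\dots\le\lambda_{m+n}=\lambda$$
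such that, given $j<m+n$, $k<m$, $l<n$ and $y_1,y_2\in Y$, some $y\in Y$ satisfies the following for all $x\in X_0$, where $t_i:=f(x,y_i)$:
$$\begin{aligned}
t_1\le\lambda_j,\ t_2\le\lambda_j\ &\Rightarrow\ f(x,y)\le\lambda_{j+1},\\
t_1\le\mu,\ t_2\le\sigma_k\ &\Rightarrow\ f(x,y)\le\sigma_{k+1},\\
t_1\le\tau_l,\ t_2\le\mu\ &\Rightarrow\ f(x,y)\le\tau_{l+1}.
\end{aligned}\tag{1}$$
In our examples there will be an $\varepsilon>0$ such that, given $y_1,y_2$, some $y$ satisfies, for all $x\in X_0$,
$$t_1\vee t_2\le\lambda\ \Rightarrow\ f(x,y)\le\lambda,\qquad t_1\wedge t_2\le\mu\ \Rightarrow\ f(x,y)\le\nu\vee\big((t_1\vee t_2)-\varepsilon\big).\tag{2}$$
This yields (1) with $m=n$ large, $\sigma_k=\tau_k=\nu+(m-k)\varepsilon$, and $\lambda_j=\lambda$ for $j\ge1$. Interchanging the variables and reversing the inequalities between values gives the dual condition $\mathrm{SB}(\kappa,\lambda,\mu,\nu;Y_0)$, where $\kappa\ge\lambda\ge\mu>\nu$.

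Given sets of levels $\Lambda_A,\Lambda_B$, we consider four conditions of type A.

**A0.** *Every $\alpha\in\Lambda_A$ is an A-level.*

**AF.** *$\mathrm{SA}(\alpha,\alpha,\alpha,\nu;X)$ holds for all $\alpha\in\Lambda_A$ and all real $\nu>\alpha$.*

**A1.** *$F_\alpha(S)$ is connected for all $\alpha\in\Lambda_A$ and all finite nonempty $S$.*

**A2.** *$\mathrm{SA}(\kappa,\lambda,\mu,\nu;X_0)$ holds for all $\kappa<\lambda<\mu<\nu$ in $\Lambda_A$ and all finite $X_0$.*

The *flexible* condition AF has its levels arranged as in condition (2.2) of [7]. The duals of A0 and AF, taken over $\Lambda_B$, are called B0 and BF. The remaining conditions, like A1 and A2, keep their labels from [5]. We use the versions for non-strict inequalities throughout.

**B1 (B2).** *$f$ is upper semicontinuous in $x$ ($f$ is lower semicontinuous), and $G_\beta(T)$ is connected for all $\beta\in\Lambda_B$, $T\subseteq Y$.*

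**B3 (B4).** *$X$ is compact and $f$ is continuous ($X$ is compact and normal, and $f$ is upper semicontinuous in $x$), and $G_\beta(T)$ is connected for all $\beta\in\Lambda_B$ and all finite $T$, including $\emptyset$.*

**B7.** *$\mathrm{SB}(\kappa,\lambda,\mu,\nu;Y)$ holds for all $\kappa>\lambda>\mu>\nu$ in $\Lambda_B$.*

**B8.** *$X$ is compact, $f$ is continuous, and $\mathrm{SB}(\kappa,\lambda,\mu,\nu;Y_0)$ holds for these levels and all finite $Y_0$.*

The following is a reformulation of [5], Lemma 2.

**Lemma 1.** *Let $\kappa\le\lambda\le\mu<\nu$ and $S,S_1,S_2\subseteq X_0$, with $S_1,S_2$ finite and nonempty. Assume $\mathrm{SA}(\kappa,\lambda,\mu,\nu;X_0)$, or assume that $F_\lambda(S)$ is connected and $f$ is lower semicontinuous in $y$. If $F_\kappa(S)$ meets both $F_\mu(S_1)$ and $F_\mu(S_2)$, and $F_\lambda(S)\cap F_\nu(S_1,S_2)=\emptyset$, then $F_\lambda(S)\not\subseteq F_\mu(S_1)\cup F_\mu(S_2)$.*

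The topological case is clear. In the other case pick $y_i\in F_\kappa(S)\cap F_\mu(S_i)$. The numbers $\sigma:=\max_{S_1}f(\cdot,y_2)$ and $\tau:=\max_{S_2}f(\cdot,y_1)$ exceed $\nu$; take staircases for them. Consider the pairs $(k,l)$, $k<m$, $l<n$, for which $F_{\lambda_{k+l}}(S)$ contains a point of $F_\mu(S_1)\cap F_{\tau_l}(S_2)$ and a point of $F_{\sigma_k}(S_1)\cap F_\mu(S_2)$. One such pair is $(0,0)$. For a pair with maximal sum, (1) gives
$$y\in F_{\lambda_{k+l+1}}(S)\cap F_{\sigma_{k+1}}(S_1)\cap F_{\tau_{l+1}}(S_2).$$
If $y\in F_\mu(S_1)$, then $l+1<n$ by the emptiness assumption, and $(k,l+1)$ contradicts maximality. In the same way $y\notin F_\mu(S_2)$, and the lemma is proved.

For compact games it follows that AF implies A0. Indeed, if $F_\alpha(S,S_1,S_2)=\emptyset$, then by compactness $F_\alpha(S)\cap F_\nu(S_1,S_2)=\emptyset$ for some $\nu>\alpha$. Dually, BF implies B0.

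## 2. The results.

A *gauge* for $(\Lambda_A,\Lambda_B)$ is a function $\delta:\Lambda_A\cup\Lambda_B\to(0,\infty)$ such that
$$\beta-\alpha\ge\delta(\alpha)\wedge\delta(\beta)\qquad\text{whenever }\alpha\in\Lambda_A,\ \beta\in\Lambda_B,\ \alpha<\beta .$$
This is a one-sided relative of the condition by which Lee, Tang and Zhao [4] describe the functions of the first Baire class.

**Theorem 1.** *For $\Lambda_A,\Lambda_B\subseteq(0,1)$ the following are equivalent.*

(i) *Some compact game with $v_*=0$, $v^*=1$ satisfies* A0 *and* B0.

(ii) *Some Lipschitz function on $[-1,1]\times[-1,1]$ with $v_*=0$, $v^*=1$ satisfies* A0 *and* B0.

(iii) *The pair $(\Lambda_A,\Lambda_B)$ has a gauge.*

*In particular, at most countably many levels in the gap $(v_*,v^*)$ of a compact game are both A-levels and B-levels, and any countable set of levels in a gap can be made to be both.*

Now let $\Lambda_A,\Lambda_B\subseteq(0,\infty)$ have infimum $0$, so that they are border sets for $v_*=0$. Call a pair of conditions *sufficient* if $v^*=0$ for every compact game with $v_*=0$ that satisfies them over $\Lambda_A\cap(0,\eta)$, $\Lambda_B\cap(0,\eta)$ for some $\eta>0$. By [5], A1 or A2 together with one of B1–4, B7, B8 is always sufficient.

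**Theorem 2.** (a) A0 *together with* B0 *is sufficient if and only if there is no $\eta>0$ for which $(\Lambda_A\cap(0,\eta),\Lambda_B\cap(0,\eta))$ has a gauge.*

(b) *Either of* A0, AF *together with any one of* B1–4, B7, B8 *is sufficient if and only if arbitrarily small members of $\Lambda_A$ are limits of strictly decreasing sequences in $\Lambda_B$.*

(c) *Either of* A1, A2 *together with either of* B0, BF *is sufficient if and only if arbitrarily small members of $\Lambda_B$ are limits of strictly increasing sequences in $\Lambda_A$.*

Thus for $\Lambda_A=\Lambda_B=\{1/n\mid n\in\mathbb N\}$ all these combinations fail. If both sets consist of the positive rationals, those in (b) and (c) are sufficient, while that in (a) is not.

In the variant of type A discussed in [5], Section 7, the levels satisfy $\kappa<\lambda=\mu<\nu$ and the staircases may depend on a finite set $X_0$. For this variant no choice of border sets helps.

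**Theorem 3.** *There is a piecewise linear compact game, with $X$ a three-dimensional box, $Y\subseteq\mathbb R$, $v_*=0$ and $v^*=1$, which satisfies $\mathrm{SA}(\kappa,\alpha,\alpha,\nu;X_0)$ for all $\alpha\in(0,1)$, $\kappa\le\alpha<\nu$ and finite $X_0$, as well as* B1–4, B7, B8 *and* BF *over $\Lambda_B=(0,1)$.*

Without compactness of $X$, the size of $Y$ becomes decisive. We write $\mathfrak c$ for the cardinality of $\mathbb R$.

**Theorem 4.** *Let $Y$ be compact, $f$ continuous in $y$, and $v_*=0$, and let* A0 *and* B1 *hold over $\Lambda_A=\Lambda_B=(0,1)$. If $Y$ has a dense subset of cardinality less than $\mathfrak c$, then $v^*=0$. This fails for cardinality $\mathfrak c$, even with $X$ metric, $Y$ Hausdorff and $f$ continuous.*

The positive assertions share the following preparation, which begins with the usual induction step (compare [5], Section 2). Let $Y$ be compact, $f$ continuous in $y$, and $v_*$ finite. Let $v_k$ be the supremum of $\min_Y\max_Ef$ over the nonempty sets $E\subseteq X$ with at most $k$ elements. Then $v_1=v_*$, and $v_k$ increases to $v^*$ by compactness.

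If $p:=v_k<v_{k+1}$, choose $E=A\cup\{a_1,a_2\}$, $|A|=k-1$, with $r:=\min_Y\max_Ef>p$. In a compact game we can arrange $r=v_{k+1}$. Then
$$F_p(A,x)\ne\emptyset\ \text{ for all }x\in X,\qquad F_\lambda(A,a_1,a_2)=\emptyset\ \text{ for all }\lambda<r.\tag{3}$$
For $p<\lambda<r$ put
$$L(\lambda):=\{y\mid f(a_1,y)\wedge f(a_2,y)\ge\lambda\},\qquad L_i(\lambda):=F_p(A)\cap F_\lambda(a_i).$$
By (3), $L_i(\lambda)$ is nonempty and $f(a_{3-i},\cdot)\ge r$ on it. The three sets cover $F_p(A)$, so
$$\text{no }x\text{ satisfies }f(x,\cdot)>p\text{ on }L(\lambda)\cup L_1(\lambda)\cup L_2(\lambda).\tag{4}$$

**Lemma 2.** *Let $p<\beta<r$. Suppose that $f$ is a compact game and $\beta$ is a B-level, or that* B1 *holds at the level $\beta$. Then there are $x\in G_\beta(L(\beta))$ and $y_i\in L_i(\beta)$ with $f(x,y_i)<\beta$, $i=1,2$.*

To see this, let $M_i\subseteq L_i(\beta)$ be a finite $\varepsilon$-net with $\varepsilon<\beta-p$ in the first case, and let $M_i:=L_i(\beta)$ in the second. (The passage to finite subsets goes back to Komiya [2]; see [5], Section 4.) The set $U:=G_\beta(L(\beta))$ contains $a_2\in G_\beta(M_1)$ and $a_1\in G_\beta(M_2)$, and $U\cap G_\beta(M_1,M_2)=\emptyset$ by (4). In either case some $x\in U$ therefore lies in neither of the sets $G_\beta(M_i)$.

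The next lemma lets infinitely many levels of type B act on a single level of type A.

**Lemma 3.** *Let $p<\alpha<\kappa_n<r$ and $\kappa_n\to\alpha$. Suppose that there are $x_n\in X$ and $y_1,y_2\in Y$ such that, for all $n$ and $i=1,2$,*
$$f(x_n,\cdot)>\alpha\text{ on }L(\kappa_n),\qquad y_i\in F_\alpha(A,x_n),\qquad f(a_i,y_i)<r .$$
*Then $\alpha$ is not an A-level.*

Indeed, $U:=F_\alpha(A,x_1,x_2,\dots)$ misses every $L(\kappa_n)$, hence $U\subseteq F_\alpha(a_1)\cup F_\alpha(a_2)$. We have $y_i\in U$, and $f(a_{3-i},y_i)\ge r$ by (3), so $y_i\in F_\alpha(a_i)$. Finally, $U\cap F_\alpha(a_1,a_2)=\emptyset$ by (3).

## 3. Connectedness.

The gauge will be obtained from a colouring of the levels.

**Lemma 4.** *Let $Z\subseteq Y$ meet every nonempty finite intersection of sets of the form $\{y\mid f(x,y)<t\}$. Then the levels $\beta\in(p,r)$ to which Lemma 2 applies can be coloured by elements of $\mathbb Q\times Z\times Z$ so that no strictly decreasing sequence of one colour converges to an A-level.*

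To prove this, take $x_\beta,y_1,y_2$ from Lemma 2, and a rational $\rho\in(p,\beta)$ exceeding both values $f(x_\beta,y_i)$. The set
$$\{y\mid f(a_i,y)<r,\ \ f(x,y)<\rho\ \ \forall x\in A\cup\{x_\beta\}\}$$
contains $y_i$, and hence a point $z_i\in Z$. Give $\beta$ the colour $(\rho,z_1,z_2)$. If levels $\beta_n$ of this colour decrease strictly to $\alpha$, then $\alpha\ge\rho$, and Lemma 3 applies to $\kappa_n=\beta_n$, $x_{\beta_n}$, $z_1$, $z_2$.

We now show that (i) implies (iii) in Theorem 1. By total boundedness, $Z$ can be chosen countable. The interval $(0,1)$ is covered by the intervals $(v_k,v_{k+1})$ and the points $v_k$. We use separate colours for each of these intervals and points. This gives a map $m:\Lambda_B\to\mathbb N$ none of whose fibres accumulates from the right at a point of $\Lambda_A$. From the dual game we get a map $n:\Lambda_A\to\mathbb N$ none of whose fibres accumulates from the left at a point of $\Lambda_B$.

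Hence we can choose $\delta>0$ so small that, for $\alpha\in\Lambda_A$ and $\beta\in\Lambda_B$,
$$0<\beta-\alpha<\delta(\alpha)\ \Rightarrow\ m(\beta)>n(\alpha),\qquad 0<\beta-\alpha<\delta(\beta)\ \Rightarrow\ n(\alpha)>m(\beta).\tag{5}$$
The two conclusions exclude each other, so $\delta$ is a gauge.

Since (ii) trivially implies (i), it remains to build an example from a gauge $\delta$. We may assume $\delta(\lambda)\le\lambda\wedge(1-\lambda)$. For $q,h\in[0,1]$ let
$$\psi(q,h):=h\wedge\inf_{\alpha\in\Lambda_A}\Big\{\alpha+2(q-\alpha)^++\big(2h-2\alpha-\delta(\alpha)\big)^+\Big\}.\tag{6}$$
This function is Lipschitz and nondecreasing in each variable, and $q\le\psi(q,h)\le h$ for $q\le h$. For $\alpha\in\Lambda_A$ and $\beta\in\Lambda_B$ we have
$$\psi\big(\alpha,\alpha+\tfrac12\delta(\alpha)\big)=\alpha,\qquad \psi\big(\beta-\tfrac12\delta(\beta),\beta\big)=\beta.\tag{7}$$
The first equality is immediate. For the second, only the terms with $t:=\beta-\alpha>0$ need attention. Such a term equals $\alpha+(2t-\delta(\beta))^++(2t-\delta(\alpha))^+$, which is at least $\alpha+t=\beta$ because $\delta$ is a gauge.

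For $x,y\in[-1,1]$ write $q:=|x|$, $h:=1-|y|$, and define
$$f(x,y):=\begin{cases}\psi(q,h)&\text{if }q\le h,\\ h&\text{if }q>h,\ xy>0,\\ q&\text{if }q>h,\ xy<0.\end{cases}$$
The square is thereby divided into a central diamond and four corner triangles. The formulas agree where $q=h$, so $f$ is Lipschitz. We have $0\le f\le1$. Every $f(x,\cdot)$ vanishes at $1$ or $-1$, and every $f(\cdot,y)$ equals $1$ at $1$ or $-1$. Thus $v_*=0$ and $v^*=1$.

Let $\alpha\in\Lambda_A$, and put
$$V_\pm:=\{y\mid\pm y\ge1-\alpha\},\qquad V_0:=\{y\mid h\le\alpha+\tfrac12\delta(\alpha)\}\supsetneq V_+\cup V_- .$$
If $\pm x>\alpha$, then $F_\alpha(x)=V_\pm$. If $|x|\le\alpha$, then $F_\alpha(x)\supseteq V_0$ by (7) and monotonicity. So every nonempty $F_\alpha(S)$ equals $V_+$ or $V_-$, or contains $V_0$.

Let $U,V,W$ be sets of this form such that $U\cap V$ and $U\cap W$ are nonempty and disjoint. These two intersections are again of this form, so they are $V_+$ and $V_-$. Then $U\supseteq V_0$, and $U\not\subseteq V\cup W$. Hence $\alpha$ is an A-level.

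Let $\beta\in\Lambda_B$. If $h<\beta$, then $G_\beta(y)$ is $[\beta,1]$ or $[-1,-\beta]$. If $h\ge\beta$, then by (7) it contains $\{x\mid |x|\ge\beta-\frac12\delta(\beta)\}$. The same argument shows that $\beta$ is a B-level, and (ii) is proved.

Here are three tests for $\Lambda_A,\Lambda_B\subseteq(0,1)$. The first two give the last sentence of Theorem 1.

*If both sets are countable, there is a gauge.* Use (5) with injective maps $m,n$.

*If $\Lambda_A\cap\Lambda_B$ is uncountable, there is none.* Its points with $\delta\ge1/j$ would be at least $1/j$ apart.

*If one set is nonmeagre and the other is dense, there is none.* If $\Lambda_A$ is nonmeagre, some set $\{\alpha\in\Lambda_A\mid\delta(\alpha)\ge1/j\}$ is dense in an interval. It then approaches a point of $\Lambda_B$ from the left, which a gauge forbids. The other case is symmetric.

Theorem 2(a) follows by rescaling. A gauge below $\eta$ gives a counterexample with $v^*=\eta$, and a counterexample satisfying the conditions below $\eta$ gives a gauge below $\eta\wedge v^*$.

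## 4. Staircases.

We first prove sufficiency in Theorem 2(b), (c). Suppose $v^*>0=v_*$, and take (3) with $p=0$. All levels will be chosen below $r\wedge\eta$. By the remark after Lemma 1, we may assume A0 in (b) and B0 in (c).

In case (b), choose $\alpha\in\Lambda_A$ and members of $\Lambda_B$ with
$$\nu<\mu<\alpha/2,\qquad \alpha<\lambda_n<\kappa_n,\qquad\kappa_n\to\alpha .$$
Fix $n$. Let $M,M_1,M_2$ be finite $\varepsilon$-nets in $L(\kappa_n),L_1(\kappa_n),L_2(\kappa_n)$, where $\varepsilon<\nu\wedge(\lambda_n-\alpha)$. Then $a_{3-i}\in G_{\kappa_n}(M)\cap G_\mu(M_i)$, and $G_{\lambda_n}(M)\cap G_\nu(M_1,M_2)=\emptyset$ by (4). Under each of B1–4, B7, B8, the dual of Lemma 1 provides $x_n\in G_{\lambda_n}(M)$ and $y_i^n\in M_i$ with $f(x_n,y_i^n)<\mu$. In particular, $f(x_n,\cdot)>\alpha$ on $L(\kappa_n)$.

By total boundedness of $X$ we may pass to a subsequence with $|f(x_n,\cdot)-f(x_1,\cdot)|\le\alpha/2$ for all $n$. Then Lemma 3 applies with $y_i:=y_i^1$, contrary to A0.

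In case (c), choose $\mu<\nu$ in $\Lambda_A$ and then $\beta<\mu$ in $\Lambda_B$ which is a limit from the left of $\Lambda_A$. Take $x,y_1,y_2$ from Lemma 2, and choose $\kappa<\lambda<\beta$ in $\Lambda_A$ with $\kappa\ge f(x,y_i)$ for $i=1,2$. Then $y_i\in F_\kappa(A,x)\cap F_\mu(a_i)$. The set $F_\lambda(A,x)$ misses $L(\beta)$, so it lies in $F_\mu(a_1)\cup F_\mu(a_2)$. It also misses $F_\nu(a_1,a_2)$, by (3). Under A1 or A2 this contradicts Lemma 1.

For necessity we introduce a family of games which will also yield Theorem 3. Let $\Theta$ be a point or a square. Let $\psi_\theta(h)$ be continuous on $\Theta\times[0,1]$ and nondecreasing in $h$, with $\psi_\theta(h)\le h$. Put $X:=[-1,1]\times\Theta$ and $Y:=[0,1]\cup\{b\}$, where $b$ is an isolated point. For $x=(s,\theta)$ and $h\in[0,1]$ define
$$f(x,b):=-s,\qquad f(x,h):=\psi_\theta(h)\vee\begin{cases}s+(s-h)^+&\text{if }s\ge0,\\ |s|\wedge h&\text{if }s\le0.\end{cases}\tag{8}$$

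This is a compact game. We have $f(x,b)\le0$ for $s\ge0$, $f(x,0)=0$ for $s\le0$, and $f(x,\cdot)\ge0$ for $s=0$; so $v_*=0$. Further, $f(\cdot,1)\le1$, while for every $y$ one of the choices $s=\pm1$ gives $f(x,y)\ge1$; so $v^*=1$.

**Lemma 5.** *The game* (8) *has the following properties.*

(i) *If $0<\alpha<H\le1$ and $\psi_\theta(H)\le\alpha$ for all $(s,\theta)\in X_0$, then $\mathrm{SA}(\kappa,\alpha,\alpha,\nu;X_0)$ holds for all $\kappa\le\alpha<\nu$.*

(ii) *If $0<\mu\le\lambda<1$ and some $\theta$ satisfies $\psi_\theta(\lambda)=\lambda$, $\psi_\theta(\mu)=\mu$, then $\mathrm{SB}(\kappa,\lambda,\mu,\nu;Y)$ holds for all $\kappa\ge\lambda$ and $\nu<\mu$.*

(iii) *If $0<\beta<1$ and all the sets $\{\theta\mid\psi_\theta(h)\ge\beta\}$, $h\ge\beta$, contain a common point $\theta_\beta$ and are star-shaped about it, then every $G_\beta(T)$ is connected.*

For (i), we may decrease $H$ so that $H\le\nu$. We verify (2) with $\varepsilon:=H-\alpha$. Put $D(y):=\{x\in X_0\mid f(x,y)\le\alpha\}$. Any $y$ with $D(y)\supseteq D(y_1)\cup D(y_2)$ satisfies (2). Within $X_0$ we have
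$$D(b)=\{s\ge-\alpha\},\qquad D(h)\subseteq\{s\le\alpha\}=D(\alpha),\qquad D(h)\subseteq D(b)\ \text{ if }h>\alpha .$$
So only the pairs $\{y_1,y_2\}=\{b,h\}$ with $h\le\alpha$ remain. For these take $y:=H$. If $x\in D(b)\cap D(h)$, then $|s|\le\alpha$, and $f(x,H)\le\alpha$. If $s\le H$, then $f(x,H)\le H\le\nu$. If $s>H$, then
$$f(x,H)=2s-H\le 2s-h-\varepsilon= f(x,h)-\varepsilon .$$
This proves (i).

For the other two parts we read off from (8) that, for $0<\beta<1$,
$$G_\beta(b)=\{s\le-\beta\},\qquad G_\beta(h)=\begin{cases}\{2s-h\ge\beta\}&\text{if }h<\beta,\\ \{|s|\ge\beta\}\cup\{\psi_\theta(h)\ge\beta\}&\text{if }h\ge\beta.\end{cases}\tag{9}$$
In the situation of (iii), $G_\beta(T)$ therefore contains, along with $(s,\theta)$, the segment to $(s,\theta_\beta)$. It also meets $[-1,1]\times\{\theta_\beta\}$ in an interval. Hence it is connected.

For (ii) we verify the dual of (2) with $\varepsilon:=(\mu-\nu)/2$. Given $x_i=(s_i,\theta_i)$ with $s_1\ge s_2$, let $x:=(s,\theta)$, where $s:=s_2\vee(s_1-\varepsilon)$ and $\theta$ is as in (ii). Since $s_2\le s\le s_1$ and $\psi_\theta(\lambda)=\lambda$, (9) shows that $x_1,x_2\in G_\lambda(y)$ implies $x\in G_\lambda(y)$.

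Now suppose that $f(x_1,y)\vee f(x_2,y)\ge\mu$. If $y=h\ge\mu$, then $f(x,h)\ge\psi_\theta(\mu)=\mu$. If $y=h<\mu$, then $2s_1-h\ge\mu$ by (9), so $f(x,h)\ge2s-h\ge\nu$. If $y=b$, then $-s_2\ge\mu$, and
$$f(x,b)=(-s_2)\wedge(-s_1+\varepsilon)\ge\nu\wedge\big((f(x_1,b)\wedge f(x_2,b))+\varepsilon\big).$$
The lemma is proved.

Suppose that the criterion in Theorem 2(b) fails. After truncating and rescaling we have $\Lambda_A,\Lambda_B\subseteq(0,1)$, and for each $\alpha\in\Lambda_A$ there is $\delta(\alpha)\in(0,1-\alpha]$ such that $(\alpha,\alpha+\delta(\alpha))$ misses $\Lambda_B$. Let $\Theta$ be a point and
$$\psi_\theta(h):=h\wedge\inf_{\alpha\in\Lambda_A}\big\{\alpha+(2h-2\alpha-\delta(\alpha))^+\big\}.$$
Then $\psi_\theta(\alpha+\frac12\delta(\alpha))\le\alpha$ on $\Lambda_A$, and $\psi_\theta(\beta)=\beta$ on $\Lambda_B$. By Lemma 5, the game (8) satisfies AF, hence A0, and all of B1–4, B7, B8, BF. This completes (b).

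If the criterion in (c) fails, truncate and rescale, perform the same construction for the pair $(1-\Lambda_B,1-\Lambda_A)$, and pass to the dual game. It satisfies A1, A2, AF, BF and B0. Theorem 2 is proved.

## 5. Finite subsets.

For $t,h\in[0,1]$ let
$$\chi_t(h):=t\wedge(2h-t).$$
This is nondecreasing in $h$, with $\chi_t(h)\le h$ and $\chi_t(t)=t$. Moreover,
$$\text{for every }t\text{ and every }\alpha\in(0,1)\text{ there is }H\in(\alpha,1]\text{ with }\chi_t(H)\le\alpha .\tag{10}$$
One may take $H=1$ if $t\le\alpha$, and $H=(\alpha+t)/2$ otherwise.

To prove Theorem 3, use (8) with $\Theta:=[0,1]^2$ and $\psi_{(t,t')}:=\chi_t\vee\chi_{t'}$. By (10), Lemma 5(i) applies to every finite $X_0$. Part (ii) applies with $\theta=(\lambda,\mu)$. Part (iii) applies with $\theta_\beta=(\beta,\beta)$, because $\chi_t(h)\ge\beta$ means $\beta\le t\le2h-\beta$. This is all that was claimed.

For finite $T$ and $0<\alpha<1$, the set $\{x\mid f(x,y)>\alpha\ \forall y\in T\}$ is the union of the nested connected sets $G_\beta(T)$, $\alpha<\beta<1$. So the example also satisfies the versions of B3 and B4 for strict inequalities. A single function thus refutes every combination which [5], Section 7, excludes for the weaker staircase condition of type A.

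## 6. Compactness.

The first assertion of Theorem 4 follows by counting colours. If $v^*>0$, take (3) with $p=0$, and apply Lemma 4 with the given dense set $Z$. The interval $(0,r\wedge1)$ receives fewer than $\mathfrak c$ colours, so one colour is used uncountably often. Well-ordered subsets of $\mathbb R$ are countable, so there is a strictly decreasing sequence of this colour $(\rho,z_1,z_2)$. Its limit lies in $[\rho,1)$ and is therefore an A-level, a contradiction.

The counterexample is a free construction. Start with two *nodes*, called roots. Whenever $w\ne w'$ are nodes and $0<\beta<1$, adjoin the formal triples
$$c=\langle w,w',\beta\rangle,\qquad c'=\langle w',w,\beta\rangle$$
as new nodes, with *parents* $w$ and $w'$, respectively. Adjoin also the *links* $\{w,c\}$, $\{c,c'\}$, $\{c',w'\}$. These two nodes and three links carry the *label* $\beta$. After countably many rounds we have a set $N$ of nodes and a set $K$ of links, both of cardinality $\mathfrak c$. The nodes form a forest. A *branch* is a chain in it which contains the parents of its members.

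Let $Y$ be the set of all $u\in[0,1]^N\times[-1,1]^K$ such that
$$\begin{aligned}
&u(w)\vee u(w')=1&&\text{if the nodes }w,w'\text{ are incomparable},\\
&u(c)\ge\chi_\beta(u(w))&&\text{if }c\text{ has parent }w\text{ and label }\beta,\\
&\chi_\beta\big(u(w)\wedge u(w')\big)\le u(e)\le u(w)\wedge u(w')&&\text{if the link }e=\{w,w'\}\text{ has label }\beta.
\end{aligned}\tag{11}$$
This is a compact Hausdorff space of weight at most $\mathfrak c$, so it has a dense subset of cardinality at most $\mathfrak c$. For a branch $P$, let $u_P\in Y$ equal $0$ on $P$, $1$ on the other nodes, and the lower bound in (11) on the links. Every $u\in Y$ satisfies $u\ge u_P$, where $P$ consists of the nodes with $u<1$ and their ancestors.

Let $X$ be the graph with vertex set $N\cup K$ in which each link $e$ is joined to each node $w\in e$ by a copy of $[-1,1]$, with $-1$ at $e$. We give $X$ the path metric. At the point $x$ with parameter $t$ on this arc, put
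$$f(x,u):=u(e)\vee(u(w)\wedge t).$$
Then $f(z,u)=u(z)$ at every vertex $z$. The function $f$ is $1$-Lipschitz in $x$ and continuous in $u$, hence continuous. The points $u_P$ show that $v_*=0$, and the two roots show that $v^*=1$.

We check B1. From any point of $G_\beta(T)$ one reaches a node without decreasing $f(\cdot,u)$ for any $u$. Let $w\ne w'$ be nodes in $G_\beta(T)$, and let $c,c'$ be their children with label $\beta$ defined above. By (11), the path
$$w,\ \{w,c\},\ c,\ \{c,c'\},\ c',\ \{c',w'\},\ w'$$
stays in $G_\beta(T)$. So this set is connected.

To check A0, fix $\alpha\in(0,1)$. We claim that for any branches $P,Q$ there is $u\in Y$ such that, for all vertices $z$,
$$u(z)\le\alpha\iff u_P(z)\vee u_Q(z)\le\alpha .\tag{12}$$
Put $u:=0$ on $P\cap Q$ and $u:=1$ on $N\setminus P$. For $c\in P\setminus Q$, use (10) to choose $u(c)\in(\alpha,1]$ such that $\chi_\beta(u(c))\le\alpha$ when $\beta$ is the label of $c$ or of its child in $P$, as far as these exist. The first two lines of (11) then hold, and (12) holds for nodes.

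For a link $e$, let $u(e)$ be the lower bound in (11) if $u_P(e)\vee u_Q(e)\le\alpha$, and the upper bound otherwise. In the second case $e$ contains no node of $P\cap Q$, so $u(e)>\alpha$. In the first case let $\beta$ be the label of $e$. If $\beta\le\alpha$, then $u(e)\le\alpha$. If $\beta>\alpha$, then $e$ meets both $P$ and $Q$, because $\chi_\beta(1)=\beta$. When $e$ consists of a node and its parent, the parent lies in $P\cap Q$, and $u(e)<0$. When $e=\{c,c'\}$, say with $c\in P$, we have $u(e)\le\chi_\beta(u(c))\le\alpha$. This proves (12).

For $x$ on the arc from $e$ to $w$, the set $F_\alpha(x)$ equals $F_\alpha(e)$ or $F_\alpha(w)$. Hence we need only consider sets of vertices $S,S_1,S_2$. Suppose that $F_\alpha(S,S_1)$ and $F_\alpha(S,S_2)$ are nonempty and disjoint. They contain points $u_P$ and $u_Q$, respectively. The point $u$ from (12) lies in $F_\alpha(S)$. It is not in $F_\alpha(S_1)$, since $u_Q$ is not, and it is not in $F_\alpha(S_2)$, since $u_P$ is not. So $\alpha$ is an A-level, and Theorem 4 is proved.

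## 7. Some remarks on variants.

In [5], Section 6, a condition of Simons ([6], Theorem 13) is recalled. It involves a monotone function $\phi(s,t)\ge s\wedge t$ such that, for $\mu>\nu$ in $\Lambda_B$, iteration of $\phi(\mu,\cdot)$ and of $\phi(\cdot,\mu)$ carries any value of $f$ below $\nu$ to at least $\nu$. For all $x_1,x_2$ it demands an $x$ with
$$f(x,\cdot)\ge\phi\big(f(x_1,\cdot),f(x_2,\cdot)\big).$$
Oettli and Schläger ask whether an arbitrarily small error $-\varepsilon$ may be allowed on the right. They obtain a positive answer under additional assumptions, which include strict monotonicity. In general the answer is negative.

Let $X:=\{(\xi,\xi')\in\mathbb R^2\mid\xi\wedge\xi'<0\}$, $Y:=[0,1]$, and
$$f((\xi,\xi'),y):=(1-y)\xi+y\xi',\qquad \phi(s,t):=\begin{cases}s\vee t&\text{if }s\wedge t\ge0,\\ 0\wedge(s\vee t)&\text{otherwise.}\end{cases}$$
Then $f$ is continuous, A1 holds at all levels, $v_*=0$, and $v^*=+\infty$. The function $\phi$ is monotone and symmetric, and $\phi(s,t)\ge s\wedge t$. For $\mu>0$, two applications of $\phi(\mu,\cdot)$ carry any number to at least $\mu$.

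Let $x_1,x_2$ and $\varepsilon>0$ be given, say with $f(x_1,0)<0$. Then $\phi(f(x_1,\cdot),f(x_2,\cdot))$ is bounded on $Y$ and nonpositive near $y=0$. So $x:=(-\varepsilon,\xi')$ satisfies the weakened inequality once $\xi'$ is large.

Two points are not settled here. The first is the exact criterion for AF together with BF. This pair is sufficient under the criterion of Theorem 2(a), and the examples of Section 4 show that the criteria of (b) and (c) are both necessary. We do not know what happens in between, for instance when both border sets consist of the positive rationals. The second is whether a counterexample as in Theorem 4 exists with AF in place of A0.
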